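# Cross validation for persistent autoregressions: the leak through the lagged observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross validation method of Richter and Dahlhaus omits one term of the local likelihood, but keeps the corresponding observation as a regressor. We ask whether this can make a fitted model score better than the true one. For the Gaussian tvAR(1) model with intercept, and the Epanechnikov or the rectangular kernel, it can. With a constant coefficient $\alpha$, the selected window is asymptotically the best candidate if the shortest candidate is much longer than $1/(1-\alpha)$, and the worst if it is much shorter. Without a diverging lower bound on the window, the method is inconsistent for fixed, correctly specified, locally stationary models. Finally, no bandwidth selector is asymptotically optimal uniformly up to the unit root, however smooth the parameter curves are.

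## 1 Introduction

Richter and Dahlhaus (2019) choose the bandwidth of a local M-estimator by a quasi-leave-one-out method. To predict $X_s$, they remove the $s$-th conditional likelihood and retain all later ones, although these depend on $X_s$. They prove asymptotic optimality if the score is a martingale difference sequence, the dependence is weak, and all candidate windows have length at least of order $n^\delta$. The influence of $X_s$ on its own prediction, which we call the *leak*, is then negligible.

Correlated errors are a well known cause of failure of cross validation (Hart, 1991). For autoregressions with uncorrelated errors, the literature is mostly reassuring; see Burman and Nolan (1992) and Bergmeir, Hyndman and Koo (2018). Bandi, Corradi and Wilhelm (2016) obtain optimality for recurrent Markov chains, where the smoothing is over the state and not over time. Gao, Peng and Yan (2023) apply the method of Richter and Dahlhaus to integrated series because their errors are uncorrelated.

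Three papers are closer to our question. Lusompa (2025) points out that cross validation is in general biased even with martingale errors. Hansen (2010) studies the risk of least squares and the Mallows criterion near a unit root, for constant parameters. Andrews and Li (2024) treat local least squares in the tvAR(1) model up to the unit root and select the bandwidth from one-sided forecast errors. We know of no result on what the leak does to the selected bandwidth.

In this paper we show that the leak can reverse the ranking of the bandwidths. For a random walk, a window of half-length $m$ has risk about $R_K/m$, while the centred cross validation functional is about $\Gamma_K/m$ with $\Gamma_K<0$. The model is correct and the errors are i.i.d., yet the worst window is chosen. We identify the lower bound on the window which prevents this for constant parameters, and show that a lower bound is needed for stable locally stationary models too. We then prove that no other selector removes the difficulty.

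The main technical step is the sign of $\Gamma_K$. We express this constant through a Sturm–Liouville problem, in the spirit of the Fredholm approach to unit root statistics (Tanaka, 1996), and bound it by comparison arguments. The leak is computed with the identity of Stein (1981). The impossibility result uses a smoothed version of the local level identity of Muth (1960).

Section 2 introduces the model and the method. Section 3 states the results and reduces them to five lemmata and the sign of $\Gamma_K$. Section 4 contains examples and Section 5 concludes. The remaining proofs are in Section 6.

## 2 Cross validation in the tvAR(1) model

### 2.1 The model

Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. standard normal, and let

$$X_t=\mu(t/n)+\alpha(t/n)X_{t-1}+\varepsilon_t,\qquad t=1,\dots,n. \tag{1}$$

Unless stated otherwise, $X_0=0$. We write $\Delta X_t=X_t-X_{t-1}=f_t+\varepsilon_t$, so that $f_t$ is the conditional mean of the increment.

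By the *constant model* we mean $\mu\equiv0$ and $\alpha\equiv1-a\in[0,1]$, where $X$ is the stationary solution if $a>0$. For $a=0$ this is the random walk. The estimated increments below do not change if a constant is added to the series.

**Assumption 2.1.** $K$ is a symmetric probability density which vanishes outside $[-1,1]$. It is Lipschitz continuous on $[-1,1]$, positive on $(-1,1)$ and nonincreasing on $[0,1]$.

This is assumed throughout. For an integer $m\ge2$, let $\hat f_{m,s}$ be the fitted value at time $s$ in the unconstrained least squares regression of $\Delta X_t$ on $(1,X_{t-1})$ with weights $K((t-s)/m)$. This is the Gaussian local likelihood fit. In the notation of Richter and Dahlhaus its bandwidth is $h=2m/n$.

### 2.2 Distance measure

Fix $\tau\in(0,\frac12)$. Put $I_n=\{s:\tau\le s/n\le1-\tau\}$ and $|g|_n^2=|I_n|^{-1}\sum_{s\in I_n}g_s^2$. We use the loss

$$d(m)=|\hat f_m-f|_n^2 .$$

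It is twice the averaged Kullback–Leibler divergence between the true and the fitted one-step distributions. It is also the distance $d_A$ of Richter and Dahlhaus with the observed information in place of the expected one, which does not exist at the unit root.

### 2.3 The cross validation method

Let $\hat f_{m,-s}$ be the fitted value when the term $t=s$ is omitted. The selector $\hat m$ minimizes

$$CV(m)=\frac1{|I_n|}\sum_{s\in I_n}(\Delta X_s-\hat f_{m,-s})^2$$

over $\mathcal M_n=\{\underline m,\dots,\overline m\}$. We always assume $\overline m\le n^{1-\delta}$ for some $\delta>0$. With $e_{m,s}=\hat f_{m,-s}-f_s$, it equivalently minimizes

$$CV_0(m):=CV(m)-|\varepsilon|_n^2=\frac1{|I_n|}\sum_{s\in I_n}\big(e_{m,s}^2-2\varepsilon_se_{m,s}\big).$$

A negative value of $CV_0(m)$ means that the fit scores better than the true model.

In the constant model, $(e_{m,s},\varepsilon_s)$ is stationary in $s$. There we shift time to $s=0$ and write $e=e_{m,0}$ and $\partial_r=\partial/\partial\varepsilon_r$. For large $m$, Stein's identity and Lemma 3.5 below give

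$$D(m,\alpha):=\mathbb E\,CV_0(m)=\mathbb Ee^2-2\,\mathbb E\,\partial_0e .$$

The quantity $\mathbb E\,\partial_0e$ is the leak.

## 3 Main results

Let $W$ be a two-sided Brownian motion with $W_0=0$, and let $g(t)=\frac12\operatorname{sgn}t$. Put

$$\bar W=\int KW\,dt,\qquad S_*=\int K(W-\bar W)^2dt,\qquad Z=\frac1{S_*}\int K(W-\bar W)\,dW .$$

The last integral stands for $\int K(W-W_{-1})dW-(\bar W-W_{-1})\int K\,dW$ in the sense of Itô. Define

$$R_K=\mathbb E\Big(\int K\,dW-Z\bar W\Big)^2,$$

$$L_K=\mathbb E\Big[-\frac Z2-\frac{\bar W}{S_*}\int Kg\,dW+\frac{2Z\bar W}{S_*}\int KgW\,dt\Big],$$

and $\Gamma_K=R_K-2L_K$. For the random walk, $R_K>0$ and $L_K$ are the rescaled limits of the risk and of the leak.

**Theorem 3.1 (The leak outweighs the risk).** For the Epanechnikov kernel $K(t)=\frac34(1-t^2)$ and the rectangular kernel $K(t)=\frac12$ on $[-1,1]$, we have $\Gamma_K\le-1/20$.

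The next result shows that the behaviour of $\hat m$ is decided by the length of the shortest window relative to the memory $1/(1-\alpha)$.

**Theorem 3.2 (Best or worst bandwidth).** Consider the constant model with $\alpha=\alpha_n$, and let $\underline m\ge n^\delta$.

(i) If $\underline m(1-\alpha_n)\to\infty$, then $d(\hat m)/\min_{\mathcal M_n}d\to1$ a.s.

(ii) If $\underline m(1-\alpha_n)\to0$ and $\Gamma_K<0$, then almost surely

$$\frac{\hat m}{\underline m}\to1,\qquad \frac{d(\hat m)}{\max_{\mathcal M_n}d}\to1,\qquad \liminf_n\ \frac{\underline m}{\overline m}\cdot\frac{d(\hat m)}{\min_{\mathcal M_n}d}>0 .$$

We now turn to fixed stable curves, for which (1) is locally stationary. Here the diverging lower bound on the window cannot be dropped.

**Theorem 3.3 (Inconsistency with a fixed lower bound).** Let $\Gamma_K<0$, let $\underline m\ge2$ be fixed and let $\overline m\to\infty$. There is $\alpha_0\in(0,1)$, depending only on $K$ and $\underline m$, such that for all Lipschitz curves $\mu:[0,1]\to\mathbb R$ and $\alpha:[0,1]\to[\alpha_0,1)$,

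$$\hat m=O_P(1),\qquad 1/d(\hat m)=O_P(1),\qquad \min_{\mathcal M_n}d=o_P(1).$$

One might try to obtain uniform optimality by deleting blocks or by correcting for the leak. The last theorem rules this out. Let $\mathbb P_0$ be the law of the random walk, and let $\mathbb P_\mu$ be the law of (1) with intercept curve $\mu$ and $\alpha\equiv1-n^{-\gamma}$.

**Theorem 3.4 (No uniformly optimal selector).** Let $\Gamma_K<0$, $\beta\in\mathbb N$ and $\frac{8\beta-1}{8\beta+2}<\gamma<1$. Suppose that $\underline m\le n^\gamma$ and $\overline m/n^\gamma\to\infty$. There is $\eta=\eta(K)>0$ such that every data-dependent $\tilde m\in\mathcal M_n$ satisfies

$$\liminf_n\Big[\mathbb P_0\big(d(\tilde m)>\eta^2n^{-\gamma}\big)+\sup_{\|\mu\|_{C^\beta}\le1}\mathbb P_\mu\big(d(\tilde m)>(1+\eta)\min_{\mathcal M_n}d\big)\Big]\ge1 .$$

Under $\mathbb P_0$ we have $\min d\le d(\overline m)=O_P(1/\overline m)=o_P(n^{-\gamma})$. Hence a selector which is uniformly optimal under the laws $\mathbb P_\mu$ loses a factor at least of order $\overline m/n^\gamma$ on the random walk.

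### 3.1 Proofs

We first state the lemmata. Their proofs and the proof of Theorem 3.1 are in Section 6. The first three concern the constant model. We write $\|\cdot\|_q$ for the $L^q$ norm, and $c,C$ for positive constants which may change from line to line.

**Lemma 3.5.** For each $q\ge2$ there are $m_q$ and $C$ such that for all $m\ge m_q$, $\alpha\in[0,1]$ and $r\ge0$,

$$\|e\|_q\le Cm^{-1/2},\qquad\|\partial_re\|_q\le C/m,\qquad\|\hat f_{m,s}-\hat f_{m,-s}\|_q\le C/m .$$

**Lemma 3.6.** Let $m\to\infty$, where $a$ may depend on $m$.

(i) If $ma\to0$, then $m\mathbb Ee^2\to R_K$ and $m\mathbb E\partial_0e\to L_K$.

(ii) If $a=0$ and $0\le r=o(m)$, then $\liminf m\mathbb E\partial_re\ge L_K$.

(iii) If $ma\to\infty$, then $\liminf m\mathbb Ee^2\ge\int K^2$ and $m\mathbb E\partial_0e\to0$.

**Lemma 3.7.** If $\underline m\ge n^\delta$, then for every sequence $\alpha_n\in[0,1]$, almost surely

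$$\max_{m\in\mathcal M_n}m\big(|CV_0(m)-D(m,\alpha_n)|+|d(m)-\mathbb Ee^2|\big)\to0 .$$

**Lemma 3.8.** Let $\mu$ and $\alpha$ be fixed Lipschitz curves with $0\le\alpha<1$.

(i) $\lim_{M\to\infty}\limsup_n\max_{s\in I_n}\mathbb E\max_{M\le m\le\overline m}\big[e_{m,s}^2+(\hat f_{m,s}-f_s)^2\big]=0$.

(ii) For fixed $m\ge m_4$, $CV_0(m)$ converges in probability to the average of $D(m,\alpha(u))$ over $u\in[\tau,1-\tau]$.

(iii) For fixed $m\ge2$, $1/d(m)=O_P(1)$.

For the last lemma, put $a=n^{-\gamma}$ and $\alpha=1-a$. Let $\mathbb Q$ be the law under which $X_0=0$ and

$$X_t=\mu_t+\alpha X_{t-1}+\sqrt\alpha\,\varepsilon_t .$$

Here $\mu_1\sim N(0,a)$, the increments $\Delta\mu_t\sim N(0,a^2)$ and the $\varepsilon_t$ are all independent. The conditional mean $f_t=\mu_t-aX_{t-1}$ satisfies

$$f_{t+1}=\alpha f_t+\Delta\mu_{t+1}-a\sqrt\alpha\,\varepsilon_t .$$

By induction $\operatorname{Var}f_t=a$. Moreover $\operatorname{Cov}(f_{t+1},\Delta X_t)=\alpha a-a\alpha=0$. It follows that under $\mathbb Q$,

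$$\Delta X_t\ \text{are i.i.d. }N(0,1),\qquad \operatorname{Cov}(f_s,\Delta X_{s+r})=a\alpha^r\mathbf 1_{\{r\ge0\}}. \tag{2}$$

Thus the data are exactly a random walk, although they revert to a moving level. That level is rough, but it can be smoothed.

**Lemma 3.9.** Let $\beta,\gamma$ be as in Theorem 3.4. Under $\mathbb Q$ there is a random curve $\tilde\mu$ with

$$\|\tilde\mu\|_{C^\beta}=o_P(1),\qquad |\mu_\cdot-\tilde\mu(\cdot/n)|_n^2=o_P(a).$$

Moreover, the law of $(\tilde\mu,X)$ is at total variation distance $o(1)$ from the law obtained by first drawing $\tilde\mu$ and then drawing $X$ from $\mathbb P_{\tilde\mu}$.

**Proof of Theorem 3.2.** (i) By Lemmata 3.6(iii) and 3.7, $CV_0(m)/d(m)\to1$ uniformly on $\mathcal M_n$, almost surely. This gives the assertion.

(ii) Fix $M>1$. By Lemmata 3.6(i) and 3.7, uniformly in $m\in\mathcal M_n$ with $m\le M\underline m$,

$$m\,CV_0(m)\to\Gamma_K<0,\qquad m\,d(m)\to R_K>0 .$$

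By Lemmata 3.5 and 3.7, eventually $|CV_0(m)|+d(m)\le C/m$ on all of $\mathcal M_n$. For large $M$, therefore, neither the minimum of $CV_0$ nor the maximum of $d$ is attained beyond $M\underline m$. Hence $\hat m/\underline m\to1$, and both $d(\hat m)$ and $\max d$ are equivalent to $R_K/\underline m$. Finally, $\min d\le C/\overline m$. ∎

**Proof of Theorem 3.3.** By Lemma 3.6(i), there is $m'\ge\max(\underline m,m_4)$ such that $D(m',\alpha)\le\Gamma_K/(2m')$ for all $\alpha\ge\alpha_0:=1-(m')^{-2}$. By Lemma 3.8(ii), $CV_0(m')\le\Gamma_K/(3m')$ with probability tending to one.

By Lemma 3.8(i) and the Cauchy–Schwarz inequality,

$$\lim_{M\to\infty}\limsup_n\mathbb E\max_{M\le m\le\overline m}\big(|CV_0(m)|+d(m)\big)=0 .$$

Thus $\hat m=O_P(1)$ and $d(\overline m)=o_P(1)$. Lemma 3.8(iii) now gives $1/d(\hat m)=O_P(1)$. ∎

**Proof of Theorem 3.4.** We work under $\mathbb Q$. Let $m=\lceil M/a\rceil$ with $M$ fixed, so that $m\in\mathcal M_n$ for large $n$. By (2), $\hat f_{m,-s}$ is the variable $e$ of the random walk model, formed from the increments $\Delta X_{s+r}$. Gaussian integration by parts gives

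$$\mathbb E_{\mathbb Q}(\hat f_{m,-s}-f_s)^2=a+\mathbb Ee^2-2\sum_{r\ge0}a\alpha^r\,\mathbb E\partial_re .$$

By Lemma 3.6(ii), for each $\epsilon>0$ there is $\theta>0$ such that $m\mathbb E\partial_re\ge L_K-\epsilon$ for $0\le r\le\theta m$ and all large $m$. The remaining indices have total weight at most $e^{-\theta M}$, and $|m\mathbb E\partial_re|\le C$. For a suitable $M=M(K)$, the right-hand side is therefore eventually at most $a+\Gamma_K/(2m)\le(1-4\eta)a$, with some $\eta=\eta(K)\in(0,\frac14)$.

The variable $(\hat f_{m,-s}-f_s)^2$ has $L^2$ norm $O(a)$ and depends only on $(f_t,\varepsilon_t)$, $|t-s|\le m$. The future depends on the past only through the Gaussian Markov chain $f_t$. The maximal correlation of a Gaussian pair equals its absolute correlation (Gebelein, 1941). Hence two of these variables at distance $j>2m$ have covariance at most $Ca^2\alpha^{j-2m-1}$, and their average over $I_n$ has variance $O(a/n)=o(a^2)$. In the same way, $|f|_n^2=a(1+o_P(1))$.

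Let $\tilde f_s=\tilde\mu(s/n)-aX_{s-1}$ and $\tilde d(m')=|\hat f_{m'}-\tilde f|_n^2$ for $m'\in\mathcal M_n$. By Lemmata 3.5 and 3.9,

$$|\tilde f|_n^2=a(1+o_P(1)),\qquad\mathbb Q\big(\min\tilde d\le(1-3\eta)a\big)\to1 .$$

The event $E=\{|\hat f_{\tilde m}|_n^2\le\eta^2a\}$ depends only on the data, so $\mathbb Q(E)=\mathbb P_0(d(\tilde m)\le\eta^2a)$. On $E$, the triangle inequality gives $\tilde d(\tilde m)\ge(1-\eta-o_P(1))^2a$. Since $(1-\eta)^2>(1+\eta)(1-3\eta)$,

$$\mathbb Q\big(\|\tilde\mu\|_{C^\beta}\le1,\ \tilde d(\tilde m)>(1+\eta)\min\tilde d\big)\ge\mathbb Q(E)-o(1).$$

This event depends only on $(\tilde\mu,X)$, and $\tilde d$ is the loss under $\mathbb P_{\tilde\mu}$. By Lemma 3.9, its probability is at most the supremum in the theorem plus $o(1)$. ∎

## 4 Examples

**Example 4.1 (Random walk).** Take either kernel of Theorem 3.1 and all windows between $n^\delta$ and $n^{1-\delta}$, where $\delta<\frac12$. Then $\hat m\sim n^\delta$ and, by Lemmata 3.6 and 3.7, $d(\hat m)/\min d\sim n^{1-2\delta}$ a.s.

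The mechanism is the following. For large $m$, the local slope behaves like $Z/m$, and $\mathbb EZ<0$ is the bias familiar from Dickey and Fuller (1979). A positive innovation $\varepsilon_s$ raises the later half of the window, and with it the local mean. The fitted reversion towards this mean then predicts a positive increment at time $s$. This is the term $-Z/2$ in $L_K$.

**Example 4.2 (Stationary AR(1) process).** Let the parameters be constant with $\alpha\in[\alpha_0,1)$. If all windows are at least $n^\delta$, the stationary process falls under Theorem 3.2(i) and cross validation is optimal. If the search instead starts at a fixed $\underline m$, the estimator is inconsistent by Theorem 3.3, whose proof applies unchanged to a stationary start.

## 5 Concluding remarks

A martingale score does not by itself justify quasi-leave-one-out cross validation. For persistent series, the lower end of the bandwidth range acts as a tuning parameter, and it has to be large compared with the memory of the process. A criterion built from one-sided forecasts has no leak. By Theorem 3.4, however, it too cannot be uniformly optimal for the two-sided fit.

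We have treated Gaussian AR(1) fits with an intercept and proved $\Gamma_K<0$ for two kernels. The constants $\alpha_0$ and $\eta$ are not explicit. We have not determined the behaviour when $\underline m(1-\alpha_n)$ has a positive finite limit, and we do not claim that the range of $\gamma$ in Theorem 3.4 is sharp. It is open whether some selector stays within a constant factor of the best bandwidth uniformly up to the unit root.

## 6 Proofs

### 6.1 Moment bounds

Let $\kappa_j=K(j/m)/\sum_{i\ne0}K(i/m)$ for $j\neq0$, and $\kappa_0=0$. A bar denotes the average with these weights. With time shifted to $s=0$, put

$$x_j=X_{j-1}-X_{-1},\qquad S=\sum_j\kappa_j(x_j-\bar x)^2,\qquad N=\sum_j\kappa_j(x_j-\bar x)\varepsilon_j .$$

In the constant model, the derivatives $\psi_{j,r}=\partial_rx_j$ are deterministic, and $\psi_{j,r}=\alpha^{j-1-r}\mathbf 1_{\{j>r\}}$ for $r\ge0$. The least squares formulas give

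$$e=\bar\varepsilon-\bar xN/S, \tag{3}$$

$$\begin{aligned}\partial_re={}&\kappa_r\Big(1-\frac{\bar x(x_r-\bar x)}S\Big)-\bar\psi_r\frac NS-\frac{\bar x}S\sum_j\kappa_j(\psi_{j,r}-\bar\psi_r)\varepsilon_j\\&+\frac{2\bar xN}{S^2}\sum_j\kappa_j\psi_{j,r}(x_j-\bar x).\end{aligned} \tag{4}$$

**Proof of Lemma 3.5.** Let $\ell=\min(m,1/a)$. For $|j|\le m$ we have $\mathbb Ex_j^2\le2\ell$. Write

$$N=\sum_j\kappa_j(x_j-x_{-m})\varepsilon_j-(\bar x-x_{-m})\bar\varepsilon,$$

where the first sum is a martingale. By Burkholder's inequality, the variables

$$\sqrt m\,\bar\varepsilon,\qquad\bar x/\sqrt\ell,\qquad\sqrt{m/\ell}\,N,\qquad S/\ell \tag{5}$$

are bounded in every $L^q$, uniformly in $m$ and $\alpha$.

*Negative moments.* Take an integer $p>2q$, let $m\ge8p$ and put $b=\lceil\ell/(8p)\rceil$. On $[1,m/2]$ we have $\kappa_j\ge c/m$. This interval contains $B=\lfloor m/(4b)\rfloor\ge p$ disjoint blocks of length $2b$.

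For block $i$, let $\zeta_i$ be $2b^{-3/2}$ times the difference between the sums of $x_j$ over its second and its first half. Given the process up to the end of the first half, $\zeta_i$ is normal with variance

$$4b^{-3}\sum_{j=1}^b(1+\dots+\alpha^{j-1})^2\ge1,$$

because $\alpha^{b-1}\ge7/8$. The Cauchy–Schwarz inequality within each block gives $S\ge c\ell B^{-1}\sum\zeta_i^2$. Successive conditioning gives

$$\mathbb E\exp\Big(-\frac tB\sum\zeta_i^2\Big)\le(1+2t/B)^{-B/2}\le(1+2t/p)^{-p/2}.$$

Integrating against $t^{q-1}dt$ shows that $\|\ell/S\|_q\le C$.

By (3) and Hölder's inequality, $\|e\|_q\le Cm^{-1/2}$ for $m\ge m_q$. Restoring the omitted term changes the fitted value by $\frac\theta{1+\theta}(\varepsilon_0-e)$, where

$$\theta=\frac{K(0)}{\sum_{i\ne0}K(i/m)}\Big(1+\frac{\bar x^2}S\Big).$$

This gives the third bound of the lemma.

*Derivatives.* Put $\sigma_r^2=\sum_j\kappa_j\psi_{j,r}^2$ and $\rho_r=\sigma_r/\sqrt\ell+\sqrt m\,\kappa_r$. Then

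$$\sum_r\rho_r^2\le C,\qquad\rho_r\le Cm^{-1/2}\ \ (r\ge0),\qquad\sum_r\rho_r\le C\sqrt m .$$

The first bound holds because $\sum_r\sigma_r^2=\sum_j\kappa_j\mathbb Ex_j^2$. The second follows from the formula for $\psi_{j,r}$. For the third, use the Cauchy–Schwarz inequality for $|r|\le m$, and $|\psi_{j,r}|\le a\ell\,\alpha^{-m-1-r}$ for $r<-m$.

The $r$-th derivative of each variable in (5) has $L^q$ norm at most $C\rho_r$. Hence $\|\partial_re\|_q\le Cm^{-1/2}\rho_r$, which proves the lemma.

We record three further bounds. We have $|\partial_r\partial_0S|\le2\sigma_r\sigma_0$ and

$$\sum_r|\partial_r\partial_0N|=\sum_r\kappa_r|\psi_{r,0}-\bar\psi_0|\le\sigma_0\le C\sqrt{\ell/m}.$$

The chain rule now yields

$$\sum_r\|\partial_re\|_q\le C,\qquad\sum_r\|\partial_re\|_q^2\le \frac Cm,\qquad\sum_r\|\partial_r\partial_0e\|_q\le\frac C{\sqrt m}. \tag{6}$$

Replacing $S$ by $S+\epsilon$ and letting $\epsilon\downarrow0$ shows that these are also derivatives in the Gaussian Sobolev sense. ∎

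### 6.2 Limits of the risk and the leak

**Proof of Lemma 3.6.** The bounds above provide uniform integrability throughout.

(i), (ii). Let $a=0$. We use the invariance principle, jointly with the convergence of martingale sums to Itô integrals (Kurtz and Protter, 1991). It shows that $\sqrt m\,e$ converges in law to $\int K\,dW-Z\bar W$. For $0\le r=o(m)$, it also shows that $m$ times the sum of the last three terms of (4) converges to the variable defining $L_K$.

The first term of (4) vanishes for $r=0$. For $1\le r=o(m)$, $m$ times this term converges to $K(0)(1+\bar W^2/S_*)\ge0$. This proves (ii), and (i) for $a=0$.

If $0<ma\to0$, then $x_j-x_{-m}$ differs from its random walk counterpart by an adapted variable of $L^2$ norm at most $2ma\|X_0\|_2=o(\sqrt m)$. Also $\psi_{j,0}-\mathbf 1_{\{j>0\}}\to0$ uniformly in $|j|\le m$. The limits are therefore unchanged.

(iii) Now $\ell=1/a=o(m)$, and $\sigma^2=\mathbb EX_0^2\in[\ell/2,\ell]$. The sums $\sum\kappa_jX_{j-1}$ and $\sum\kappa_jX_{j-1}^2$ have variances $O(\ell^2/m)$ and $O(\ell^3/m)$. Hence $\sqrt\ell\,(\bar x/S+X_{-1}/\sigma^2)\to0$ in every $L^q$.

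Since $\bar\psi_0\le C\ell/m$, formula (4) gives, in $L^1$,

$$\partial_0e=\sigma^{-2}X_{-1}\sum_{j\ge1}\kappa_j\alpha^{j-1}\varepsilon_j+o(1/m).$$

The leading term has mean zero. Similarly, in $L^2$,

$$e=\bar\varepsilon+\sigma^{-2}X_{-1}\sum_j\kappa_jX_{j-1}\varepsilon_j+o(m^{-1/2}).$$

By the formula for Gaussian fourth moments, the covariance of the two leading terms is $O(\ell/m^2)$. Thus $m\mathbb Ee^2\ge m\sum\kappa_j^2+o(1)\to\int K^2$. ∎

### 6.3 Uniform convergence

We use two inequalities for Sobolev functions of i.i.d. standard normal variables, valid for $q\ge2$:

$$\|F-\mathbb EF\|_q^2\le C_q\sum_r\|\partial_rF\|_q^2,$$

$$\Big\|\sum_s(\varepsilon_sF_s-\partial_sF_s)\Big\|_q^2\le C_q\Big(\sum_s\|F_s\|_q^2+\sum_{r,s}\|\partial_rF_s\|_q^2\Big).$$

They follow by Minkowski's inequality from the $L^q$ Poincaré inequality (Pisier, 1986) and from the continuity of the divergence operator (Nualart, 2006, Proposition 1.5.4).

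**Proof of Lemma 3.7.** Let $G_s$ be the time shifts of a variable $G$. The first inequality and Young's convolution inequality give

$$\Big\|\sum_{s\in I_n}(G_s-\mathbb EG)\Big\|_q\le C\sqrt n\sum_r\|\partial_rG\|_q .$$

By (6), this is $O(\sqrt{n/m})$ for $G=e^2$ and for $G=\partial_0e$. By the second inequality, $\sum_s(\varepsilon_se_{m,s}-\partial_se_{m,s})$ has the same order.

Together with the last bound of Lemma 3.5, this shows that each term in the maximum has $L^q$ norm at most $C(\sqrt{m/n}+m^{-1/2})\le Cn^{-\delta/2}$. For large $q$, a union bound and the Borel–Cantelli lemma finish the proof. ∎

**Proof of Lemma 3.8.** Since $\sup\alpha<1$, the $X_t$ are bounded in every $L^q$. The negative moment argument with $b=1$ uses only that the conditional variance is one, and gives $\|1/S\|_q\le C$ for $m\ge m_q$.

Formula (3) holds at time $s$ with $\varepsilon_{s+j}$ replaced by

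$$\varepsilon_{s+j}+\mu\big(\tfrac{s+j}n\big)-\mu\big(\tfrac sn\big)+\big[\alpha\big(\tfrac{s+j}n\big)-\alpha\big(\tfrac sn\big)\big]X_{s+j-1}.$$

Thus $e_{m,s}$ and $\hat f_{m,s}-f_s$ have $L^q$ norm at most $C(m^{-1/2}+m/n)$. The sum of their $q$-th moments over $M\le m\le\overline m$ is at most $C(M^{1-q/2}+n^{1-\delta q})$. Taking $q$ large proves (i).

Now fix $m$ and divide $[\tau,1-\tau]$ into intervals of length at most $\epsilon$. On each of them, freeze the parameters and consider the stationary solution driven by the same innovations. It differs from $X_t$ by at most $C\epsilon+o(1)$ in $L^2$.

The estimation errors are continuous functions of the parameters and of finitely many observations on the set $\{S>0\}$. The observations are uniformly tight, and so is $1/S$, since $S\ge c(X_s-X_{s-2})^2$. The errors are therefore uniformly close in probability to their frozen versions when $n\to\infty$ and then $\epsilon\to0$.

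For $m\ge m_4$, the summands of $CV_0(m)$ are bounded in $L^2$. The ergodic theorem on each interval gives (ii).

For (iii), apply the same argument to $\min\{1,(\hat f_{m,s}-f_s)^2\}$. Its frozen version has positive mean. Indeed, the frozen error is affine in the last innovation with positive weight. Its coefficient is $\kappa_j(1-\bar x(x_j-\bar x)/S)$, formed with the full weights, and this is nonzero with positive probability. ∎

### 6.4 Smoothing the level

**Proof of Lemma 3.9.** Let $\vartheta_j=(2j-1)\pi/(2n-1)$. The spectral decomposition of the covariance matrix of a random walk gives

$$\mu_t=\mu_1+\sum_{j=1}^{n-1}\omega_j\zeta_j\,\frac{2\sin(\vartheta_j(t-1))}{\sqrt{2n-1}},\qquad\omega_j=\frac a{2\sin(\vartheta_j/2)}\le\frac{an}j .$$

Here the $\zeta_j$ are i.i.d. standard normal and the sine vectors are orthonormal. Define $\tilde\mu(u)$ by setting $t=nu$ and keeping the terms with $j\le J:=\lceil(an)^{4/3}\log n\rceil$.

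For $i\ge1$, the derivative $\tilde\mu^{(i)}(u)$ is Gaussian with standard deviation at most $Ca\sqrt nJ^{i-1/2}$. The inequality $\sup|F|^q\le\int|F|^q+q\int|F|^{q-1}|F'|$ on $[0,1]$ gives

$$\big\|\sup|\tilde\mu^{(i)}|\big\|_q\le Ca\sqrt n\,J^{i-1/2+1/q}.$$

The condition on $\gamma$ is equivalent to $\frac12-\gamma+\frac43(1-\gamma)(\beta-\frac12)<0$. So the bound tends to zero for $i\le\beta$ and large $q$. Since $\tilde\mu(1/n)=\mu_1$, we obtain $\|\tilde\mu\|_{C^\beta}=o_P(1)$.

The discarded part is independent of $\tilde\mu$. Its covariance matrix $\Sigma$ has trace at most $(an)^2/J=o(an)$, which proves the second assertion.

Given $\tilde\mu$, the vector $(X_t-\alpha X_{t-1}-\tilde\mu(t/n))_{t\le n}$ has law $N(0,\alpha I+\Sigma)$ under $\mathbb Q$, and law $N(0,I)$ under $\mathbb P_{\tilde\mu}$. In the Frobenius norm,

$$\|\alpha I+\Sigma-I\|_F^2\le2na^2+2(an)^4J^{-3}\to0 .$$

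Hence the Kullback–Leibler divergence tends to zero, and so does the total variation distance. ∎

### 6.5 The sign of $\Gamma_K$

**Proof of Theorem 3.1.**

*Step 1: Even and odd parts.* Let $k=2K$ on $[0,1]$, and let $\nu$ be the measure on $(0,1]$ with $\nu([t,1])=k(t)$. Write $k[F]=\int_0^1kF\,dt$ and $\nu[F]=\int F\,d\nu$.

The processes $Q_t=(W_t-W_{-t})/\sqrt2$ and $W^+_t=(W_t+W_{-t})/\sqrt2$ are independent Brownian motions. Put

$$P=W^+-k[W^+],\qquad T=k[P^2+Q^2],\qquad Y=\nu[PQ].$$

Then $W_{\pm t}-\bar W=(P_t\pm Q_t)/\sqrt2$. Itô's formula and integration by parts give

$$\bar W=-\frac{P_0}{\sqrt2},\qquad S_*=\frac T2,\qquad Z=\frac{Y-1}T,$$

$$\int K\,dW=\frac{\nu[Q]}{\sqrt2},\qquad\int Kg\,dW=\frac{\nu[P-P_0]}{\sqrt8},\qquad\int KgW\,dt=\frac{k[Q]}{\sqrt8}.$$

Terms which are odd in $Q$ have mean zero. In particular $R_K\ge\mathbb E[P_0^2/(2T^2)]>0$, and

$$\Gamma_K=\int K^2+\mathbb E\Big[\frac{-1+P_0Y\nu[Q]+P_0\nu[P_0-P]}T+\frac{P_0^2(1+Y^2)+4P_0Yk[Q]}{2T^2}\Big]. \tag{7}$$

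*Step 2: An integral formula.* Let $\phi(\lambda)=\mathbb Ee^{-\lambda T/2}$, and let $\mathbb E_\lambda$ refer to the law with density $e^{-\lambda T/2}/\phi(\lambda)$. Let $U$ solve $U''=\lambda kU$ with $U(1)=1$ and $U'(1)=0$. Put

$$v=U/U(0),\qquad p=k[v]=-v'(0)/\lambda,\qquad\chi=v/p-1 .$$

The function $\chi$ is decreasing and convex, with $k[\chi]=0$ and $-1\le\chi\le1/p-1$.

Expand $Q$ and $P$ in the eigenfunctions of $-k^{-1}d^2/dt^2$. The boundary condition at $1$ is of Neumann type. At $0$ it is of Dirichlet type for $Q$ and of Neumann type for $P$, where the constant eigenfunction is omitted.

Under $\mathbb E_\lambda$ the two processes remain independent, centred and Gaussian. The covariance of $Q$ is the corresponding Green function of $-d^2/dt^2+\lambda k$, which is nonnegative. The covariance of $P$ is the Neumann Green function minus $1/\lambda$. By Hadamard's factorization theorem, the two Fredholm determinants are $U(0)$ and $-U'(0)/\lambda$. Therefore

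$$\phi=\frac1{U(0)\sqrt p},\qquad\mathbb E_\lambda P_0P_t=\frac{\chi(t)}\lambda,\qquad\mathbb E_\lambda\big(Q_t\,k[Q]\big)=\frac{1-v(t)}\lambda .$$

The differential equation also gives

$$\nu[1-v^2]=-2k[vv']=\lambda p^2. \tag{8}$$

Insert $T^{-1}=\frac12\int_0^\infty e^{-\lambda T/2}d\lambda$ and $T^{-2}=\frac14\int_0^\infty\lambda e^{-\lambda T/2}d\lambda$ into (7). The formula for Gaussian fourth moments yields

$$\Gamma_K=\int K^2+\frac12\int_0^\infty\phi\,\Psi\,d\lambda,\qquad\Psi=-1+\frac14\Big(\frac1p-1\Big)(1+V)+A+B, \tag{9}$$

where, with $y(t)=\mathbb E_\lambda(Q_t\,\nu[Q])$,

$$V=\mathbb E_\lambda Y^2,\qquad A=\frac{2\nu[\chi y]+\mathbb E_\lambda\nu[\chi Q]^2}{2\lambda},$$

$$B=\frac{\nu[(1-v)(1/p+\chi)]}\lambda=p-\frac{\nu[1-v]}\lambda .$$

The last equality uses (8). We bound these quantities in turn.

*Step 3: The quantities $p$, $\phi$ and $B$.* Let $\bar F(t)=\int_t^1k$ and $s(t)^2=2\int_t^1\bar F$. Then $ss'=-\bar F$ and $s'^2+ss''=k$. Since $k$ is nonincreasing, $\bar F^2\le ks^2$, and so $s''\ge0$.

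Consequently $\tilde U=\cosh(\sqrt\lambda\,s)$ satisfies $\tilde U''\le\lambda k\tilde U$, with the same terminal values as $U$. The Wronskian $U'\tilde U-U\tilde U'$ is then nondecreasing and vanishes at $1$, so it is nonpositive. Put

$$z=\xi^2=s(0)^2\lambda,\qquad G(z)=(\xi\coth\xi-1)/z .$$

We obtain $U(0)\ge\cosh\xi$ and

$$\frac1p\le\xi\coth\xi=1+zG(z),\qquad\phi\le\Big(\frac{2\xi}{\sinh2\xi}\Big)^{1/2}. \tag{10}$$

For the rectangular kernel, $s(0)^2=1$ and (10) holds with equality. For the Epanechnikov kernel, $s(0)^2=\frac34$. In both cases $\lambda/k(0)\ge8z/9$.

Let $w=k(0)/\lambda$ and $\rho^2=\nu[v^2]/k(0)$. By (8), $p^2=w(1-\rho^2)$. Two applications of the Cauchy–Schwarz inequality give

$$B\le\sqrt{w(1-\rho^2)}+w\rho-w\le\sqrt{w+w^2}-w\le\frac1{1+r},\qquad r=\sqrt{1+8z/9}.$$

Since $(1+r)^2\le4+\frac43r^2$, it follows that

$$B\le\frac12-\frac{r^2-1}{2(1+r)^2}\le\frac12-\frac{3z}{36+8z}. \tag{11}$$

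*Step 4: The quantity $A$.* We show that

$$A\le0.002\cdot\mathbf 1_{\{z>49\}}. \tag{12}$$

For the rectangular kernel, $\nu$ is the unit mass at $1$, so $2\lambda A=y(1)\chi(1)(2+\chi(1))\le0$.

For the Epanechnikov kernel, $\nu(dt)=3t\,dt$, and $3t/k(t)$ is increasing. The function $y\ge0$ solves $y''=\lambda ky-3t$ with $y(0)=y'(1)=0$. We claim that it is nondecreasing. Otherwise $y'<0$ on an interval at whose ends $y'$ vanishes. On this interval $y''/k$ is strictly decreasing and starts at a nonpositive value. Thus $y'$ cannot return to zero, which is a contradiction.

Let $t_0$ be the zero of $\chi$, and write $\chi=\chi_+-\chi_-$. By convexity, $\chi_+(t)/(t_0-t)$ is nonincreasing on $[0,t_0)$. Also, $\chi_-$ is nondecreasing. Chebyshev's inequality for monotone functions gives

$$\frac{\nu[\chi_+]}{k[\chi_+]}\le\frac{\nu[(t_0-\cdot)_+]}{k[(t_0-\cdot)_+]}=\frac{4t_0}{6-t_0^2},\qquad\frac{\nu[\chi_-]}{k[\chi_-]}\ge\frac{k(t_0)}{\bar F(t_0)}=\frac{3(1+t_0)}{(1-t_0)(2+t_0)} .$$

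Now $k[\chi_+]=k[\chi_-]$, $4t_0(1-t_0)\le1$ and $(1+t_0)(6-t_0^2)\ge3(2+t_0)$. Hence $9\nu[\chi_+]\le\nu[\chi_-]$. Since $y$ is nondecreasing, also $9\nu[\chi_+y]\le\nu[\chi_-y]$.

The covariance of $Q$ is nonnegative, so

$$\mathbb E_\lambda\nu[\chi Q]^2\le(1/p-1)\nu[\chi_+y]+\nu[\chi_-y].$$

Moreover $\nu[y]=\mathbb E_\lambda\nu[Q]^2\le\mathbb E\nu[Q]^2=\frac65$. Altogether,

$$2\lambda A\le(1/p+1)\nu[\chi_+y]-\nu[\chi_-y]\le\tfrac2{15}(1/p-8)_+ .$$

As $1/p\le\xi+1$, we get $A\le(\xi-7)_+/(20\xi^2)$. This proves (12).

*Step 5: The quantity $V$.* For the rectangular kernel,

$$V=\mathbb E_\lambda P_1^2\;\mathbb E_\lambda Q_1^2=G(z)\,\frac{\tanh\xi}\xi .$$

For the Epanechnikov kernel, note that $V$ is monotone in the covariance operators of $P$ and $Q$. Since $k[Q^2]\ge k[Q]^2$, it can only increase if we tilt by $\exp(-\lambda k[Q]^2/2)$ alone.

Let $H(t)=\int_0^t\bar F=t-\frac34t^2+\frac18t^4$ and $g_0=\int_0^1\bar F^2=\frac{33}{140}$. Under this weaker tilt, the covariances of $P$ and $Q$ are

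$$t\wedge t'-H(t)-H(t')+g_0\qquad\text{and}\qquad t\wedge t'-\frac{\lambda H(t)H(t')}{1+g_0\lambda}.$$

Hence $V\le\mathbb EY^2-\frac\lambda{1+g_0\lambda}\mathbb E\nu[HP]^2$. Integration of polynomials gives

$$\mathbb EY^2=\frac34-\frac{353}{420}+\frac{99}{350}=\frac{101}{525}<0.1924,$$

$$\mathbb E\nu[HP]^2=\frac1{256}\int_0^1(12t-20t^3+9t^4-t^6)^2dt>0.0335 .$$

For both kernels, therefore,

$$V\le\bar V(z):=\max\Big\{G(z)\frac{\tanh\xi}\xi,\ \ 0.1924-\frac{0.134z}{3+0.944z}\Big\}. \tag{13}$$

*Step 6: A bound for $\Psi$.* By (10), (11) and (13),

$$\Psi-A\le-\frac12+z\Big[\Phi(z)-\frac3{36+8z}\Big],\qquad\Phi:=\tfrac14G\,(1+\bar V).$$

The expansions

$$G(z)=\sum_{j\ge1}\frac2{z+j^2\pi^2},\qquad\frac{\tanh\xi}\xi=\sum_{j\ge1}\frac2{z+(j-\frac12)^2\pi^2}$$

show that $G$, $\bar V$ and $\Phi$ are positive, decreasing and convex in $z$.

On each of the intervals $[0,3]$, $[3,8]$ and $[8,14]$, bound $\Phi$ from above by its chord. Bound $3/(36+8z)$ from below by its tangent at the midpoint. At the endpoints, this tangent is at least $\frac{15}{16}$ of the function. It thus suffices to evaluate at four points. All entries below are rounded upwards.

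| $z$ | 0 | 3 | 8 | 14 |
|---|---|---|---|---|
| $G(z)$ | 0.3334 | 0.2814 | 0.2311 | 0.1962 |
| $\bar V(z)$ | 0.3334 | 0.1526 | 0.0909 | 0.0768 |
| $\Phi(z)-\frac{45}{16(36+8z)}$ | 0.0331 | 0.0343 | 0.0350 | 0.0339 |

So our bound for $\Psi-A$ is at most $-\frac12+0.035z$ on $[0,14]$. In particular it is at most $-0.01$ at $z=14$. Beyond this point, $\bar V$ and the right-hand side of (11) decrease, while $(\xi\coth\xi)'\le1$. Together with (12), this gives

$$\Psi\le-\frac{14-z}{28}\quad(z\le14),\qquad\Psi\le0.27\,(\xi-\sqrt{14})\quad(z\ge14). \tag{14}$$

*Step 7: Integration.* For $z\ge14$, (10) gives $\phi\le2.001\sqrt\xi\,e^{-\xi}$. By (14) and Jensen's inequality,

$$\begin{aligned}\frac12\int_{14}^\infty\phi\Psi\,dz&\le0.541\,e^{-\sqrt{14}}\int_0^\infty(\sqrt{14}+x)^{3/2}xe^{-x}dx\\&\le0.541\,e^{-\sqrt{14}}\big((\sqrt{14}+2)^2+2\big)^{3/4}<0.185 .\end{aligned}$$

On $[0,14]$ we need $\phi$ from below. For the rectangular kernel it is given by (10). For the Epanechnikov kernel, write $\phi=\prod_i(1+\lambda a_i)^{-1/2}$, where $a_1\ge a_2\ge\dots$ are the eigenvalues of the quadratic form $T$. We have

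$$\sum_ia_i=\mathbb ET=\frac34-g_0=\frac{18}{35},\qquad a_1\ge\frac{\mathbb E\,k[tQ]^2}{k[t^2]}=\frac{2/35}{1/5}=\frac27 .$$

Hence

$$\phi\ge\big(1+\tfrac27\lambda\big)^{-1/2}e^{-4\lambda/35}=\big(1+\tfrac8{21}z\big)^{-1/2}e^{-16z/105}.$$

This yields the following lower bounds for $\phi$.

| $z$ | 1 | 3 | 5 | 7 | 9 | 11 | 13 |
|---|---|---|---|---|---|---|---|
| rectangular | 0.742 | 0.465 | 0.319 | 0.230 | 0.172 | 0.132 | 0.103 |
| Epanechnikov | 0.730 | 0.432 | 0.273 | 0.179 | 0.120 | 0.082 | 0.056 |

The function $(14-z)\phi$ is convex on $[0,14]$, so the midpoint rule bounds its integral from below. By (14), $\frac12\int_0^{14}\phi\Psi\,dz$ is at most $-0.735$ for the rectangular kernel and at most $-0.673$ for the Epanechnikov kernel.

Finally, multiply (9) by $s(0)^2$ and use $\int K^2=\frac12$ and $\int K^2=\frac35$, respectively. We obtain

$$\Gamma_K\le0.5-0.735+0.185=-0.05\qquad\text{(rectangular)},$$

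$$\tfrac34\Gamma_K\le0.45-0.673+0.185=-0.038\qquad\text{(Epanechnikov)}.$$

In both cases $\Gamma_K\le-1/20$. ∎

## References

Andrews, D. W. K. and Li, M. (2024). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.

Bandi, F. M., Corradi, V. and Wilhelm, D. (2016). Possibly nonstationary cross-validation. cemmap working paper CWP11/16.

Bergmeir, C., Hyndman, R. J. and Koo, B. (2018). A note on the validity of cross-validation for evaluating autoregressive time series prediction. *Comput. Statist. Data Anal.* 120, 70–83.

Burman, P. and Nolan, D. (1992). Data-dependent estimation of prediction functions. *J. Time Ser. Anal.* 13, 189–207.

Dickey, D. A. and Fuller, W. A. (1979). Distribution of the estimators for autoregressive time series with a unit root. *J. Amer. Statist. Assoc.* 74, 427–431.

Gao, J., Peng, B. and Yan, Y. (2023). Time-varying vector error-correction models: estimation and inference. arXiv:2305.17829.

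Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

Hansen, B. E. (2010). Averaging estimators for autoregressions with a near unit root. *J. Econometrics* 158, 142–155.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. B* 53, 173–187.

Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19, 1035–1070.

Lusompa, A. (2025). A note on the finite sample bias in time series cross-validation. Federal Reserve Bank of Kansas City, RWP 25-17.

Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. *J. Amer. Statist. Assoc.* 55, 299–306.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

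Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

Richter, S. and Dahlhaus, R. (2019). Cross validation for locally stationary processes. *Ann. Statist.* 47, 2145–2173. arXiv:1705.10046.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tanaka, K. (1996). *Time Series Analysis: Nonstationary and Noninvertible Distribution Theory*. Wiley.
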